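# Randomized Group-Strategyproof Cost Sharing for Subadditive and Connected Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that one random number frees group-strategyproof cost sharing from the limits of cross-monotonic methods. For every monotone subadditive cost function on $n$ users, we give a randomized mechanism that is group-strategyproof in the strong sense, both in expectation and, for each utility vector, with probability one. Every run recovers the cost, overcharges by a factor of at most $1+\varepsilon$, and approximates the social cost within $(1+\varepsilon)H_n$. This mechanism may take exponential time. For the rooted connected facility location game we give a polynomial-time version with budget balance $30$ and social cost ratio $26H_n$, which is optimal up to constant factors. Randomization is necessary for the general result: with real-valued utilities, there are set cover games on which every deterministic group-strategyproof mechanism has ratio at least $n^{1/6-\delta}$, for any fixed $\delta>0$ and whatever its budget balance.

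**Keywords**

cost sharing, group-strategyproofness, randomized mechanisms, social cost, connected facility location

## 1 Introduction

A provider offers a service to a set $U$ of $n$ users, and the cheapest way to serve $Q\subseteq U$ costs $C(Q)$. User $j$ has a private *utility* $u_j$ and reports a bid $b_j$. From the bids, a *mechanism* determines a set $Q$, a solution of some cost $\hat C\ge C(Q)$ that serves $Q$, and payments $p_j$. The *benefit* of $j$ is $u_j-p_j$ if she is served, and zero otherwise.

Three properties are wanted.

- A mechanism is *group-strategyproof* if no coalition can misreport so that one member gains and no member loses. It is *weakly* group-strategyproof if no coalition can misreport so that all members gain.
- It is *$\beta$-budget balanced* if $\hat C\le\sum_j p_j\le\beta\, C(Q)$.
- It is *$\alpha$-approximate* [19] if, under truthful bids, its *social cost* satisfies
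$$\hat C+u(U\setminus Q)\le\alpha\cdot\min_{S\subseteq U}\big(C(S)+u(U\setminus S)\big),$$
where $u(X)=\sum_{j\in X}u_j$.

The standard route to group-strategyproofness, due to Moulin and Shenker [15], uses *cross-monotonic* cost shares, which never increase when users join. Pál and Tardos [17] found such shares for facility location and single-source rent-or-buy. Leonardi and Schäfer [12] obtained $\beta=30$ for connected facility location. They also proposed to use randomization, by sharing the expected cost of a randomized algorithm; see also [10].

Expected cost shares of this kind are still cross-monotonic, and so they inherit all known limitations. Cross-monotonic methods need $\beta=\Omega(n)$ for set cover, polynomially large $\beta$ for vertex cover, and $\beta\ge3$ for metric facility location [11]. With constant $\beta$ they need $\alpha=\Omega(\log^2n)$ for the Steiner tree game [19], and hence for connected facility location.

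Better bounds are known under weaker incentive requirements. Devanur, Mihail and Vazirani [4] gave ascending-price mechanisms for set cover and facility location, which are weakly group-strategyproof [14]. Bleischwitz, Monien and Schoppmann [3] achieved $\beta=1$ and $\alpha=2H_n$ for subadditive costs under a relaxed form of group-strategyproofness; here $H_n=1+\frac12+\dots+\frac1n$. Georgiou and Swamy [7] obtained cost recovery and $\alpha=O(\log n)$ in polynomial time for many network design games, with strategyproofness against single users.

**Contributions of this Paper.** We randomize the mechanism itself, and show that the incentive requirement then need not be relaxed.

For every monotone subadditive cost function, we give a randomized group-strategyproof mechanism with $\beta=1+\varepsilon$ and $\alpha=(1+\varepsilon)H_n$ in every run (Theorem 1). It may take exponential time. The order $\log n$ is optimal, even for randomized cost-recovering mechanisms that are only strategyproof in expectation, and even if all nonempty sets have the same cost [5].

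For rooted connected facility location, we obtain $\beta=30$ and $\alpha=26H_n$ in polynomial time (Theorem 3). This keeps the budget balance of [12] and attains the optimal order of social cost, which no cross-monotonic method with constant $\beta$ can do. We also obtain $\alpha=(1+\varepsilon)H_n$ in polynomial time for set cover, vertex cover and metric facility location, with $\beta=H_n+1+\varepsilon$, $3+\varepsilon$ and $2.52+\varepsilon$, respectively (Corollary 1).

Finally, we show that randomization cannot be removed. On a family of set cover games, every deterministic group-strategyproof mechanism has $\alpha\ge n^{1/6-\delta}$, even with no budget requirement (Theorem 4). The proof uses users whose utility equals their price. It therefore relies on the standard real-valued domain, and it does not apply to weak group-strategyproofness.

## 2 Problem Definitions

Utilities and bids are arbitrary non-negative reals. Mechanisms satisfy the usual conditions: a served user pays between zero and her bid, an unserved user pays nothing, and a sufficiently high bid guarantees service.

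We call a randomized mechanism *group-strategyproof* if it satisfies both of the following conditions.

- **(G1)** No coalition can misreport so that the expected benefit of one member increases and that of no member decreases.
- **(G2)** For every utility vector, the following holds with probability one: no coalition that knows the random choices can misreport so that one member gains and no member loses.

Condition (G1) does not follow from (G2). Take two users, and let every nonempty set cost $1$. Pick one user at random and charge her the whole cost whenever she participates. Both realizations are cross-monotonic. If both utilities are $3/4$, nobody is served, but by both bidding $2$ the users gain $1/4$ each in expectation. A small perturbation of the prices does not repair this.

We assume that $C(\emptyset)=0$, that $C$ is monotone, and that it is *subadditive*: $C(S\cup T)\le C(S)+C(T)$. A user with $C(\{j\})=0$ affects no cost and is served for free. We may therefore assume $C(\{j\})>0$ for all $j$.

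In the rooted *connected facility location game* (*CFL*), users are located at the vertices of a connected undirected graph with non-negative edge costs and shortest path distances $c(\cdot,\cdot)$. We are given a set $\mathcal F$ of facilities with opening costs $f_i\ge0$, a root $r\in\mathcal F$ with $f_r=0$, and a parameter $M\ge1$. A solution for $Q$ opens a set $F\subseteq\mathcal F$ with $r\in F$, and connects $F$ by a Steiner tree. If the tree has length $\ell$, the solution costs
$$\sum_{i\in F}f_i+\sum_{j\in Q}c(j,F)+M\ell .$$
If every vertex is a facility of cost zero, this is the *single-source rent-or-buy game*. If in addition $M=1$, it is the *Steiner tree game*.

In the *facility location game* there is no root and no tree, and the connection costs $c(i,j)\in[0,\infty]$ need not be metric. Connection costs in $\{0,\infty\}$ give the *set cover game*, which includes the *vertex cover game*.

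In all these games, solutions for two sets can be merged efficiently into a solution for their union, at no more than their total cost. Running times count arithmetic operations and comparisons on real numbers.

## 3 Subadditive Games

Like the mechanisms of [3, 4], ours raises a common price and serves groups as they become affordable. We draw the prices from a randomly shifted geometric grid, a device that Goldberg and Hartline [9] used against collusion in auctions. We also require that the users who are passed over have no influence on which group is served. This is a form of non-bossiness; for its role in deterministic cost sharing see [16].

### 3.1 Mechanism

A *choice function* $\varphi$ maps each set $A$ of users to a subset $\varphi(A)\subseteq A$. We call it *consistent* if
$$\varphi(A)\subseteq A'\subseteq A\quad\Longrightarrow\quad\varphi(A')=\varphi(A).$$
In matching theory this is known as irrelevance of rejected contracts [2].

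The state of the mechanism consists of the set $W$ of served users, the revenue $R$, and the price $p$. A *rule* assigns a consistent choice function $\varphi_{W,R,p}$ to each state. The rule is independent of the bids and measurable in $R$ and $p$. Fix $\varepsilon\in(0,1]$, and fix $q>0$ with $2nq\le C(\{j\})$ for all $j$.

ASCEND($\varphi$):

1. Draw $\theta$ uniformly from $[1,1+\varepsilon)$. Set $W\leftarrow\emptyset$, $R\leftarrow0$, $p\leftarrow\theta q$.
2. Let $A=\{j\notin W: b_j\ge p\}$. If $A=\emptyset$, stop and serve $Q=W$.
3. Let $T=\varphi_{W,R,p}(A)$. If $T\ne\emptyset$, charge $p$ to each user in $T$, and set $W\leftarrow W\cup T$ and $R\leftarrow R+p|T|$. Otherwise set $p\leftarrow(1+\varepsilon)p$. Go to Step 2.

### 3.2 Group-Strategyproofness

Fix utilities $u$ and bids $b$. For a given $\theta$, we compare the *truthful run* on $u$ with the *manipulated run* on $b$. We let a run that has stopped continue with $A=\emptyset$, which changes nothing.

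The two runs have the same state until they first select different sets in Step 3. If this happens, we say that they *diverge* at the current price $p$. Let $A$ and $T$ be the sets of the truthful run in that step, and $A'$ and $T'$ those of the manipulated run. A *witness* is a user in $(T\setminus A')\cup(T'\setminus A)$.

We call $\theta$ *generic* if no utility has the form $\theta q(1+\varepsilon)^t$ with $t$ an integer. This holds with probability one.

**Lemma 1.** *If the runs diverge at price $p$, there is a witness. Every witness $j$ has $b_j\ne u_j$ and $\min\{u_j,b_j\}<p$. If $\theta$ is generic, her benefit is strictly smaller in the manipulated run.*

*Proof.* If there is no witness, then $T$ and $T'$ are both contained in $A\cap A'$. Consistency gives $T=\varphi_{W,R,p}(A\cap A')=T'$, a contradiction.

If $j\in T\setminus A'$, then $b_j<p\le u_j$. The manipulated run has not served $j$ and never will. Her truthful benefit is $u_j-p$, which is positive for generic $\theta$.

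If $j\in T'\setminus A$, then $u_j<p\le b_j$. Her benefit is negative in the manipulated run and zero in the truthful run. □

The witness may depend on $\theta$, so a coalition might hope to trade losses for some values of $\theta$ against gains for others. The next lemma shows that one of the liars is never compensated.

**Lemma 2.** *If the runs diverge with positive probability, there is a user $j$ with $b_j\neq u_j$ who almost surely does not gain, and who loses with positive probability. For every rule, ASCEND is group-strategyproof.*

*Proof.* Let $J$ be the set of users who are witnesses with positive probability. By Lemma 1, $J\neq\emptyset$. Choose $j\in J$ that minimizes $m_j=\min\{u_j,b_j\}$. By Lemma 1, $j$ lies, and she loses with positive probability.

For almost every $\theta$ at which the runs diverge, some witness $k$ belongs to $J$. The runs then diverge at a price $p>m_k\ge m_j$. So almost surely the runs agree at all prices up to $m_j$.

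If $j$ is served at such a price, her benefit is the same in both runs. Otherwise the manipulated run either does not serve her, or serves her at a price $p'$ with $m_j<p'\le b_j$. In the latter case $u_j=m_j<p'$. Either way her benefit is at most zero, whereas her truthful benefit is at least zero. This proves the first statement.

Consequently, a misreport either leaves the outcome unchanged almost surely, or strictly lowers the expected benefit of a liar. This gives (G1). By Lemma 1, for generic $\theta$ every misreport that changes the outcome hurts a liar. This gives (G2). □

The proof compares benefits for each $\theta$ separately. It therefore also applies to users who are not risk neutral.

### 3.3 Budget Balance and Social Cost

Our rules have the following two properties, for some $\gamma\ge1$.

- **(P1)** At all times we hold a solution for $W$ of cost at most $R$.
- **(P2)** Whenever the price is raised from $p$, we have $p|T|\le\gamma\,C(T)$ for all $T\subseteq A$.

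**Lemma 3.** *Under (P1) and (P2), a user $j$ who bids more than $(1+\varepsilon)\gamma\,C(\{j\})$ is served. Under truthful bids, every $S\subseteq U$ satisfies*
$$\hat C+u(U\setminus Q)\le(1+\varepsilon)\gamma H_n\,C(S)+u(U\setminus S).$$

*Proof.* Let $y_j$ be the payment of $j$ if she is served, and her bid otherwise. Order $S$ by non-increasing $y_j$, let $T$ consist of the first $k$ users, and let $y$ be the $k$-th value. We claim that
$$y\le(1+\varepsilon)\gamma\,C(S)/k. \tag{1}$$

If $y\le\theta q$, this follows from the choice of $q$. Otherwise let $p$ be the largest grid price below $y$, so that $y\le(1+\varepsilon)p$. The users in $T$ bid more than $p$, and none of them is served at a price of at most $p$. Hence $T\subseteq A$ when the price is raised from $p$. Now (P2) gives $pk\le\gamma C(T)\le\gamma C(S)$, which proves (1).

The first statement is (1) for $S=\{j\}$. For the second, (P1) bounds the social cost by $\sum_{j\in U}y_j$. We apply (1) to the users in $S$, and $y_j\le u_j$ to the others. □

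**Theorem 1.** *For every monotone subadditive cost function and every $\varepsilon\in(0,1]$, there is a randomized group-strategyproof mechanism that is $(1+\varepsilon)$-budget balanced and $(1+\varepsilon)H_n$-approximate in every run.*

*Proof.* Fix an order of the nonempty subsets of $U$. Let $\varphi_{W,R,p}(A)$ be the first nonempty $T\subseteq A$ with $C(W\cup T)\le R+p|T|$, or $\emptyset$ if there is none. This function is consistent, so Lemma 2 applies.

We use optimal solutions, so (P1) holds. When the price is raised from $p$, we have
$$R+p|T|<C(W\cup T)\qquad\text{for all nonempty }T\subseteq A. \tag{2}$$
Since $C(W\cup T)\le R+C(T)$, this gives (P2) with $\gamma=1$. Lemma 3 bounds the social cost.

It remains to bound the revenue when $Q\ne\emptyset$. By (P1) and the choice of $q$, nobody is served at the initial price. Let $(1+\varepsilon)p$ be the last price at which somebody is served, and let $T$ be the set of all users served at that price. Consider the state $(W,R,p)$ in which the price was raised from $p$. There $T\subseteq A$ and $W\cup T=Q$. By (2), the final revenue is
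$$R+(1+\varepsilon)p|T|\le(1+\varepsilon)\,C(Q). \qquad\square$$

### 3.4 Computability

The rule above searches through all subsets. To replace it, we need a consistent way to find a group that pays for itself.

A *$\gamma$-selector* is a family of consistent choice functions $\sigma_p$, $p>0$, computable in polynomial time, with the following properties.

- **(S1)** If $T=\sigma_p(A)\ne\emptyset$, the selector supplies a solution for $T$ of cost at most $p|T|$.
- **(S2)** If $\sigma_p(A)=\emptyset$, then $p|T|\le\gamma\,C(T)$ for all $T\subseteq A$.

**Theorem 2.** *Consider a monotone game in which solutions can be merged as in Section 2. Suppose that it has a $\gamma$-selector, $\gamma\ge1$, and a deterministic polynomial-time $\rho$-approximation algorithm. Then it has a randomized group-strategyproof mechanism that is $(\rho+(1+\varepsilon)\gamma)$-budget balanced and $(1+\varepsilon)\gamma H_n$-approximate in every run. Its running time is polynomial in the input size and $1/\varepsilon$.*

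*Proof.* Let $\mathrm{ALG}(S)$ be the cost of the approximate solution for $S$, and take $q=\min_j\mathrm{ALG}(\{j\})/(2\rho n)$.

If some $j\in A$ satisfies $\mathrm{ALG}(W\cup\{j\})\le R+p$, let $\varphi_{W,R,p}(A)=\{j\}$ for the first such $j$ in a fixed order. Otherwise let $\varphi_{W,R,p}(A)=\sigma_p(A)$. This function is consistent. In the first case, $j$ remains the first such user in every subset that contains her. In the second case, no subset of $A$ contains such a user, and $\sigma_p$ is consistent.

In the first case we replace our solution by that of the approximation algorithm. In the second we merge it with the solution from (S1). Thus (P1) holds. Property (P2) follows from (S2), so Lemmas 2 and 3 apply. By (P2), the price is raised only while $p\le\gamma\max_jC(\{j\})$, so there are polynomially many steps.

To bound the revenue, define $T$ and $(W,R,p)$ as at the end of the proof of Theorem 1. For any $j\in T$ we have $R<\mathrm{ALG}(W\cup\{j\})\le\rho\,C(Q)$. Moreover $p|T|\le\gamma\,C(T)\le\gamma\,C(Q)$. Hence $R+(1+\varepsilon)p|T|\le(\rho+(1+\varepsilon)\gamma)\,C(Q)$. □

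**Corollary 1.** *The set cover, vertex cover and metric facility location games have polynomial-time randomized group-strategyproof mechanisms that are $(1+\varepsilon)H_n$-approximate. Their budget balance is $H_n+1+\varepsilon$, $3+\varepsilon$ and $2.52+\varepsilon$, respectively.*

*Proof.* For a facility $i$, let $T_i=\{j\in A:c(i,j)<p\}$. Let $\sigma_p(A)=T_i$ for the first $i$ with $T_i\ne\emptyset$ and $\sum_{j\in T_i}(p-c(i,j))\ge f_i$. If there is no such $i$, let $\sigma_p(A)=\emptyset$.

A facility that does not qualify for $A$ does not qualify for a subset of $A$, so $\sigma_p$ is consistent. Opening $i$ gives (S1). If no facility qualifies, then $\sum_{j\in A}\max\{0,p-c(i,j)\}\le f_i$ for all $i$. Summing over the facilities of an optimal solution for $T$ gives (S2) with $\gamma=1$.

We use the classical ratios $\rho=H_n$ for set cover and $\rho=2$ for vertex cover, and $\rho=1.52$ from [13]. □

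In [12], users pay at most $C(Q)$ and only a $1/\beta$-fraction of $\hat C$ is recovered. To obtain this convention, run our mechanisms on the bids $\beta b_j$ and divide the payments by $\beta$. The only change in the social cost bound of Lemma 3 is a factor $\beta$ in front of $u(U\setminus S)$.

## 4 Connected Facility Location Game

We construct a $25$-selector for CFL. As in [12, 17], we gather about $M$ users before we buy edges for them. We then grow moats as in the prize-collecting algorithm of Goemans and Williamson [8].

The difficulty is consistency, since users who are not served could still influence the moats. We therefore use the process only as a yes-or-no test. We show that the test is monotone, and that every minimal set that passes it pays for itself.

### 4.1 Ghost Process

Fix a price $p$ and a set $A$ of users, and let $z=p/25$. If some user in $A$ is within distance $2z$ of the root, then $A$ *passes* the test. Otherwise we proceed as follows.

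The *star* of a facility $i\ne r$ is $S_i=\{j\in A:c(i,j)\le2z\}$. The facility is *strong* if
$$|S_i|\ge M/2+f_i/z.$$
Two strong facilities are *adjacent* if their stars intersect, in which case they are at most $4z$ apart. The connected components of this relation are called *blocks*. The users of a block are the users in its stars, so different blocks have disjoint sets of users. A block receives a *budget* of $10z/(3M)$ for each of its users.

Each strong facility $i$ has a radius $x_i(t)$ at time $t$, initially zero. The *clusters* at time $t$ are the connected components of the graph that joins two strong facilities $i$ and $k$ if they are adjacent or if $x_i(t)+x_k(t)\ge c(i,k)$. When clusters merge, they pool their remaining budgets. A cluster with a positive budget is *active*: it spends its budget at rate one, and all its radii grow at rate one.

The process ends when no cluster is active. The set $A$ *passes* if some radius $x_i$ reaches $c(i,r)$, and it *fails* otherwise. In particular, the empty set fails.

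An *event* is a merge or the exhaustion of a budget. There are $O(|\mathcal F|)$ events, so the test takes polynomial time.

**Lemma 4.** *If $A$ passes and $A\subseteq A'$, then $A'$ passes.*

*Proof.* We may assume that no user of $A'$ is within $2z$ of the root. A facility that is strong for $A$ is strong for $A'$, and adjacency is preserved. We claim that at all times:

1. every facility that is strong for $A$ has at least as large a radius for $A'$ as for $A$;
2. every cluster for $A$ is contained in a cluster for $A'$;
3. the budget of a cluster for $A'$ is at least the total budget of the clusters for $A$ that it contains.

These statements hold initially. Statement 2 follows from statement 1, and merges preserve statement 3.

Consider an interval without events in either process. If a cluster $X'$ for $A'$ contains an active cluster for $A$, then $X'$ is active by statement 3. So statement 1 persists. The budget of $X'$ falls at rate one, while the total budget of the clusters inside it falls at rate at least one. If $X'$ contains no active cluster for $A$, that total is zero. So statement 3 persists as well.

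The lemma follows from statement 1. □

### 4.2 Algorithm

SELECT($A$, $p$):

1. If $A$ fails, return $\emptyset$.
2. Set $T\leftarrow A$. Scan the users in a fixed order, and delete $j$ from $T$ whenever $T\setminus\{j\}$ passes.
3. Return $T$.

**Lemma 5.** *SELECT is consistent. If it returns $T\ne\emptyset$, then $T$ passes and no proper subset of $T$ does.*

*Proof.* If $A$ fails, all its subsets fail by Lemma 4. Suppose that $A$ passes. By Lemma 4, a user is deleted exactly if some passing set respects the earlier decisions and omits her. Hence $T$ is the passing subset of $A$ with the lexicographically smallest characteristic vector. Both claims follow. □

### 4.3 Analysis

We first prove (S2).

**Lemma 6.** *If $A$ fails, then $z|T|\le C(T)$ for all $T\subseteq A$.*

*Proof.* Take an optimal solution for $T$. Let $F$ be its set of open facilities, $f(F)$ their opening cost, $\ell$ the length of its tree, and $d_j=c(j,F)$. Stars and strength refer to $A$. Call $j\in T$ *covered* if she lies in the star of a strong facility in $F$.

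*Covered users.* The clusters that meet $F$ initially hold a budget of at least $10z/(3M)$ per covered user. At the end they hold nothing, and their total budget decreases only by spending. We show that they spend at most $\ell$.

Regard the edges as continuous segments. Let $(t,t+\Delta)$ be an interval without events. For each cluster $X$ in this interval and each point $v$, define
$$h_X(v)=\min_{i\in X}\big(c(i,v)-x_i(t)\big).$$
Let $X$ be active and meet $F$. Then $h_X\le0$ at some vertex of the tree, and $h_X(r)>\Delta$ because $A$ fails. Since $h_X$ is 1-Lipschitz, the part of the tree where $0<h_X<\Delta$ has length at least $\Delta$. We charge the spending of $X$ to this part.

No point of this part has $h_Y\le0$ for another cluster $Y$, or $h_Y<\Delta$ for another active cluster $Y$. Otherwise $X$ and $Y$ would merge before time $t+\Delta$. So the parts charged in this interval are disjoint. They lie outside all balls of radius $x_i(t)$ around strong facilities $i$, and inside the union of the balls at time $t+\Delta$. Hence no point is ever charged twice, and the total spending is at most $\ell$. We conclude that
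$$z\cdot|\{j\in T: j\text{ covered}\}|\le\tfrac3{10}M\ell. \tag{3}$$

*Uncovered users.* For $s\in[0,z]$, let $N_s$ be a maximal subset of $F$ that contains $r$ and has pairwise distances greater than $2z-s$. Doubling the tree gives a tour through $N_s$, so $|N_s|-1\le2\ell/(2z-s)$.

An uncovered user with $d_j\le s$ is within $2z$ of some $i\in N_s$. We have $i\ne r$ because $A$ fails, and $i$ is not strong because the user is uncovered. Hence the number of such users is at most
$$\sum_{i\in N_s\setminus\{r\}}\Big(\frac M2+\frac{f_i}z\Big)\le\frac{M\ell}{2z-s}+\frac{f(F)}z .$$
Integrating over $s\in[0,z]$ gives
$$\sum_{j\text{ uncovered}}\max\{0,z-d_j\}\le M\ell\ln2+f(F). \tag{4}$$

Since $\frac3{10}+\ln2<1$, adding (3) and (4) yields $z|T|\le\sum_{j\in T}d_j+f(F)+M\ell=C(T)$. □

We turn to (S1). Let $T$ be a minimal passing set. If $T$ contains a user within $2z$ of the root, it consists of this user alone and can be served at cost at most $2z\le p$. In the next two lemmas we exclude this case, and we consider the process for $T$.

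**Lemma 7.** *Every user of $T$ belongs to a block. We can find in polynomial time a set $Y$ of links, each between two strong facilities or between a strong facility and $r$, such that $Y$ forms a spanning tree on the blocks and $r$, and $M\,c(Y)\le\frac{20}3z|T|$.*

*Proof.* Let $t^*$ be the first time at which some facility $i^*$ has $x_{i^*}(t^*)=c(i^*,r)$. We have $t^*>0$, since $S_{i^*}$ is nonempty and no user is within $2z$ of $r$. Let $X^*$ be the cluster of $i^*$ just before $t^*$. It is active.

Suppose that we delete the users of some blocks, or users that belong to no block. The facilities of these blocks cease to be strong, no facility becomes strong, and all other blocks and their budgets are unchanged. Before time $t^*$, nothing outside $X^*$ interacts with $X^*$. So the users of $X^*$ pass by themselves. By minimality they are all of $T$, and $X^*$ contains all blocks.

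For each merge before time $t^*$, record one pair $ik$ that causes it. Simultaneous merges are treated one at a time. These pairs and the pair $i^*r$ form a spanning tree $Y$ on the blocks and $r$.

We claim that every cluster $D$ that is inactive at some time before $t^*$ is left by at least two links of $Y$. We have $D\ne X^*$, because a cluster stays inactive until it merges. So some link joins $D$ to $X^*\setminus D$. Suppose that no other link leaves $D$. Then $i^*\notin D$. The cluster $D$ brings no budget into its next merge, and every later cluster before $t^*$ stays connected when $D$ is removed. Thus, if we delete the users of $D$, all remaining radii evolve as before up to time $t^*$. A proper subset of $T$ then passes, a contradiction.

The length of a link is at most the sum of the radii of its ends when it is recorded, where the root has radius zero. Hence
$$c(Y)\le\int_0^{t^*}\sum_{X\text{ active at time }t}\deg_Y(X)\,dt,$$
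where $\deg_Y(X)$ is the number of links that leave $X$.

If there are $m$ clusters at time $t$, contracting them turns $Y$ into a tree with $m$ links. Inactive clusters have degree at least two, so the integrand is at most twice the number of active clusters. Therefore $c(Y)$ is at most twice the total budget, which is $10z|T|/(3M)$. □

**Lemma 8.** *We can construct a solution for $T$ of cost at most $p|T|$ in polynomial time.*

*Proof.* In each block, open one facility. Call a facility *dominated* if it is open or adjacent to an open facility. As long as a block has an undominated facility, it has one that is adjacent to a dominated facility, and we open it. This facility is within $8z$ of an open facility of the same block, and we buy a shortest path between the two. At the end, all strong facilities are dominated, and the stars of the open facilities are disjoint.

For each link of $Y$ we buy a shortest path. We extend it at each end other than $r$, by at most $4z$, to an open facility of that block. This connects all open facilities to the root. Since $Y$ has one link per block, the total length bought is at most $c(Y)$ plus $8z$ for each open facility other than $r$.

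Each such facility $i$ is strong, so
$$f_i+8zM\le16z\,(M/2+f_i/z)\le16z\,|S_i|.$$
We charge this amount to the users in $S_i$. Together with her connection cost, each of them is charged at most $18z$. Every other user is within $2z+4z$ of an open facility. By Lemma 7, the total cost is at most $(18+\frac{20}3)z|T|\le p|T|$. □

**Theorem 3.** *The rooted connected facility location game has a polynomial-time randomized group-strategyproof mechanism that is $30$-budget balanced and $26H_n$-approximate in every run.*

*Proof.* By Lemmas 5, 6 and 8, SELECT is a $25$-selector.

Eisenbrand, Grandoni, Rothvoß and Schäfer [6] give a deterministic $4.23$-approximation algorithm for CFL without a prescribed root. It extends to the rooted problem as follows. If $M\ge n$, connecting all users directly to $r$ is optimal. Otherwise place $\lceil M\rceil$ dummy users at $r$. In any solution, their connection cost pays for attaching $r$ to the tree.

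Now apply Theorem 2 with $\rho=4.23$, $\gamma=25$ and $\varepsilon=1/50$. □

## 5 Deterministic Mechanisms for the Set Cover Game

Pountourakis and Vidali [18] characterized the deterministic group-strategyproof mechanisms. One of their conditions says, roughly, that favors which a group can do for other users one at a time, it can also do for all of them at once. We give a short proof of a version of this fact.

We combine it with a symmetry argument in the style of Immorlica, Mahdian and Mirrokni [11]. A group that is cheap to serve can obtain service for any one of many scattered users, by hiding her in a crowd. It can therefore obtain service for all of them, and this is expensive.

### 5.1 Thresholds

Fix a deterministic group-strategyproof mechanism. By strategyproofness, user $j$ has a threshold $\tau_j=\tau_j(b_{-j})\in[0,\infty)$ that depends only on the other bids. She is served if $b_j>\tau_j$, she is not served if $b_j<\tau_j$, and she pays $\tau_j$ whenever she is served. If the bids $b$ are truthful, her benefit is
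$$g_j(b)=\max\{0,\,b_j-\tau_j(b_{-j})\}.$$
These functions have the following property.

- **(T)** Let $i\ne j$, and fix all bids except $b_i$. As a function of $b_i$, $g_j$ is constant on $[0,\tau_i)$, constant on $(\tau_i,\infty)$, and maximal at $\tau_i$.

Indeed, if the utility of $i$ lies in one of the two intervals, she is indifferent among all bids in that interval. If it equals $\tau_i$, she is indifferent among all bids. Such a misreport cannot increase the benefit of $j$, since the coalition $\{i,j\}$ could then manipulate.

**Lemma 9.** *Let $J\subseteq U$, and fix the bids outside $J$. There are bids for $J$ that maximize $g_j$ for all $j\notin J$ simultaneously.*

*Proof.* We prove this for every family of thresholds that satisfies (T), by induction on $|J|$. The case $J=\emptyset$ is trivial.

Let $h\in J$. We eliminate $h$ by letting her bid her threshold. For $j\ne h$, property (T) gives
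$$g'_j(b_{-h}):=g_j(\tau_h(b_{-h}),b_{-h})=\max_{x\ge0}g_j(x,b_{-h})=\max\{0,b_j-\tau'_j\},$$
where $\tau'_j$ is the infimum of $\tau_j$ over the bids of $h$. It suffices to show that the new thresholds satisfy (T). We can then apply the induction hypothesis to $J\setminus\{h\}$ and let $h$ bid her threshold.

Let $h,i,j$ be distinct. Fix all bids except the bid $x$ of $h$ and the bid $y$ of $i$.

Suppose that $y<\tau'_i$ and $y'\le\tau'_i$. For every $x$ we have $y<\tau_i(x)$ and $y'\le\tau_i(x)$, so $g_j(x,y')\ge g_j(x,y)$. Hence $g'_j(y')\ge g'_j(y)$.

Suppose that $y>\tau'_i$ and $y'\ge\tau'_i$, and let $x=\tau_h(y)$. Then $g_i(x,y)=g'_i(y)=y-\tau'_i>0$, so $\tau_i(x)=\tau'_i$. By (T),
$$g'_j(y')\ge g_j(x,y')\ge g_j(x,y)=g'_j(y).$$

The two cases show that $g'_j$ is constant on each side of $\tau'_i$ and maximal at $\tau'_i$. □

### 5.2 Instance

The construction adapts the use of codes by Alon, Moitra and Sudakov [1] for dense graphs with large induced matchings. Let $d\ge4$ and $t$ be even integers, and put
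$$a=d^6,\qquad m=d^4,\qquad K=(d/2)^t.$$
We take $t$ large enough that $K\ge80$, and write $[a]=\{1,\dots,a\}$.

The users are the words $U=[a]^t$, so $n=d^{6t}$. Let $Y=(Y_1,\dots,Y_t)$, where each $Y_i\in[a]^{m-1}$ is a list of letters. For every such $Y$ there is a set
$$B_Y=\{x\in U:\ x_i\text{ occurs in }Y_i\text{ for at least }t/2\text{ positions }i\}$$
of cost one. There are at most $n^m$ sets, and they cover $U$. A uniformly random word lies in a given set with probability at most $2^t(m/a)^{t/2}=1/K$.

We also fix a code $\Gamma\subseteq[m]^t$ of $K^2$ words, any two of which differ in at least $t/2$ positions. It can be chosen greedily: each word excludes at most $2^tm^{t/2}$ words, and $m^{t/2}/2^t\ge K^2$.

### 5.3 Analysis

Suppose that the mechanism is $\alpha$-approximate. Choose users $x^1,\dots,x^K$ and a tuple $Y$ independently and uniformly at random. Let $L=\{x^1,\dots,x^K\}$ and $J=B_Y\setminus L$. The users in $L$ bid $2/K$, and the users outside $L\cup J$ bid zero. Call an index $k$ *good* if some bids for $J$ give $x^k$ a positive benefit.

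**Lemma 10.** *Each index is good with probability at least $1-(4\alpha+2)/K$.*

*Proof.* Fix $k$, and let $L^-=\{x^l:l\ne k\}$. We generate $x^k$ and $Y$ as follows. Draw independent uniform letters $\zeta_i(e)\in[a]$ for $i\in[t]$ and $e\in[m]$. For $w\in\Gamma$, let $\zeta(w)=(\zeta_1(w_1),\dots,\zeta_t(w_t))$. Then draw $w\in\Gamma$ uniformly, and set
$$x^k=\zeta(w),\qquad Y_i=(\zeta_i(e))_{e\ne w_i}.$$
The pair $(x^k,Y)$ has the required distribution. By the distance of the code, $\zeta(w')\in B_Y$ for every codeword $w'\ne w$. In particular, $Z=\{\zeta(w'):w'\in\Gamma\}$ can be covered by two sets.

Consider the utilities that are $2/K$ on $L^-$, $1/K$ on $Z\setminus L^-$, and zero elsewhere. They do not depend on $w$. Serving $Z$ has social cost at most $4$. So the mechanism leaves at most $4\alpha K$ users of $Z\setminus L^-$ unserved.

Call $w$ *clean* if $\zeta(w)\notin L^-$ and $\zeta(w)\ne\zeta(w')$ for all codewords $w'\ne w$. The probability that $w$ is not clean is at most $K/n+K^2a^{-t/2}\le2/K$. Clean codewords correspond to distinct users of $Z\setminus L^-$. Hence the probability that $w$ is clean and $x^k$ is unserved is at most $4\alpha K/K^2$.

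In the remaining case, $x^k$ is served with the bid $1/K$. If her utility and bid are raised to $2/K$, her benefit becomes positive. Since $Z\setminus L\subseteq J$, the resulting bids agree with the prescribed ones outside $J$. So $k$ is good. □

**Theorem 4.** *For every $\delta>0$ there is an infinite family of set cover games, with $n$ users and polynomially many sets of cost one, on which every deterministic group-strategyproof mechanism has social cost ratio at least $n^{1/6-\delta}$. This holds without any assumption on budget balance or running time.*

*Proof.* Let $s=\lceil m\log_2n\rceil+4$. We show that $\alpha\ge K/(6s)$. Since $6s\ge40$, we may assume $\alpha\le K/40$.

By Lemma 10, an index fails to be good with probability at most $1/8$. By Markov's inequality, at least $K/2$ indices are good with probability at least $3/4$. The probability that some set contains $x^k$ for $s$ or more indices $k$ is at most
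$$n^m\binom Ks K^{-s}\le n^m\,2^{1-s}\le\frac18 .$$
Fix an outcome with at least $K/2$ good indices and no such set.

By Lemma 9, there are bids for $J$ that give a positive benefit to $x^k$ for all good $k$ at once. Take the resulting bid vector as the vector of utilities. The mechanism serves all these users, at a cost of at least $K/(2s)$. On the other hand, serving only $J$ has social cost at most $1+K\cdot\frac2K=3$. Hence $\alpha\ge K/(6s)$.

Finally, $K=n^{1/6-1/(6\log_2d)}$. Fix $d$ with $1/(6\log_2d)<\delta$. Then $s=O(\log n)$, and the theorem holds for all sufficiently large even $t$. □

On the same games, the polynomial-time randomized mechanism of Corollary 1 is $(1+\varepsilon)H_n$-approximate.
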